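\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\underline{R}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\degen}{\unrhd}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathcal{T}}

\title{New Border Rank Bounds for Matrix Multiplication:\\ at Alpha and Just Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual matrix multiplication exponent $\alpha$ was recently shown to be $1/2$. In particular, an $n\times\sqrt n$ matrix can be multiplied by a $\sqrt n\times n$ matrix at cost $n^{2+o(1)}$. We remove the $n^{o(1)}$ factor for border rank. Over every field,
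\begin{center}
$\bR(\ang{n,\fl{\sqrt n},n})\le(2+o(1))\,n^2$ \quad (improved from $n^{2+o(1)}$),
\end{center}
which is within a factor $2+o(1)$ of the number of outputs. The border rank stays $O(n^2)$ for inner dimensions up to $\sqrt n\cdot e^{O(\sqrt{\log n})}$, and a recent lower bound of Vassilevska Williams implies that this range cannot be extended. In the same range we obtain circuits of size $O(n^2\log^3n)$ that approximate the product arbitrarily well. Analogous bounds hold for unequal, polynomially related outer dimensions. The results concern border rank and approximate circuits; they do not change any exponent, and we make no claim about exact rank.
\end{abstract}

\section{Introduction}

The product of an $n\times m$ matrix and an $m\times n$ matrix has $n^2$ entries, so no algorithm can compute it at lower cost than $n^2$. Coppersmith \cite{Cop82} discovered that this trivial bound is nearly attained even when $m$ is a power of $n$: for $m=n^{0.172}$, the rank is $O(n^2\log^2n)$ over large enough fields. Write $\omega(a,b,c)$ for the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, and $\omega=\omega(1,1,1)$. The dual exponent $\alpha$ is the largest $\kappa$ with $\omega(1,\kappa,1)=2$.

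For four decades, progress on $\alpha$ and $\omega$ came mostly from the laser method. Vassilevska Williams, Xu, Xu and Zhou \cite{VXXZ24} used it to prove $\alpha\ge0.321334$ and $\omega\le2.371552$, and the latter bound was subsequently lowered a little further \cite{ADVXXZ25,DEK26}. The picture changed in 2026, when OpenAI \cite{Ope26a} proved $\omega\le9/4$ by working with polynomial multiplication. Uzna\'nski \cite{Uzn26} obtained $\alpha\ge1/2$ in characteristic zero, and Amanov, van den Berg and Zuiddam \cite{ABZ26} extended both bounds to all fields. Matching lower bounds followed, in preprints of OpenAI \cite{Ope26b} for $\omega$ and of Vassilevska Williams \cite{VW26} for all rectangular exponents.

With the exponents settled, what remains to improve is the factor $n^{o(1)}$ that they hide. This factor matters most at $\alpha$, because the original question was whether the cost can be proportional to the size of the output: \emph{how large can $m$ be if the cost is to remain $O(n^2)$?} Brockett and Dobkin \cite{BD76} achieve rank $n^2+o(n^2)$ for $m=n^{o(1)}$ in characteristic other than two. Lee \cite{Lee26} achieves rank $O(n^2)$ for $m=n^\kappa$ with any fixed $\kappa<0.172$. At $m=\sqrt n$, the best bound we know of in the literature is $n^{2+o(1)}$, for rank and border rank alike.

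This paper answers the question for border rank, the measure of approximate algorithms introduced by Bini, Capovani, Romani and Lotti \cite{BCRL79}.

\subsection{Our Results}

Let $\ang{n_1,m,n_2}$ be the tensor of an $n_1\times m$ by $m\times n_2$ matrix product, and let $\bR$ denote border rank. Let $Q(z)$ be the probability that a standard Gaussian is at least $z$.

\begin{theorem}\label{thm:main}
Fix $0<\eta\le1/2$ and $z\in\mathbb R$. For positive integers $n_1,n_2$, put $L=\ln(n_1n_2)$, $a=(\ln n_1)/L$ and $b=(\ln n_2)/L$. Assume $a,b\ge\eta$, and let
\[ m=\Bigl\lfloor\exp\bigl(ab\,(L+z\sqrt{2L})\bigr)\Bigr\rfloor. \]
Then over every field, as $L\to\infty$,
\[ \bR(\ang{n_1,m,n_2})\le\Bigl(\frac1{Q(z)}+o(1)\Bigr)\,n_1n_2. \]
\end{theorem}

For $n_1=n_2=n$, the inner dimension is $m=\fl{\sqrt n\cdot e^{(z/2)\sqrt{\ln n}}}$. For $z>0$, the lower bound of \cite{VW26} implies that the constant $1/Q(z)$ cannot be replaced by anything below $e^{z^2/2}$ (Proposition~\ref{prop:lower}). Since $1/Q(z)=\Theta(ze^{z^2/2})$ for $z\ge1$, the two bounds differ by a factor $O(z)$ in that range. Table~\ref{tab} lists some values.

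\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$z$ & our upper bound & previous upper bound & lower bound\\
\hline
$-2$ & $1.024$ & $n^{o(1)}$ & $1$\\
$-1$ & $1.189$ & $n^{o(1)}$ & $1$\\
$\mathbf 0$ & $\mathbf{2+o(1)}$ & $n^{o(1)}$ & $1$\\
$1$ & $6.31$ & $n^{o(1)}$ & $1.64$\\
$2$ & $44$ & $n^{o(1)}$ & $7.38$\\
\hline
\end{tabular}
\caption{Bounds on $\bR(\ang{n,m,n})/n^2$ for $m=\fl{\sqrt n\cdot e^{(z/2)\sqrt{\ln n}}}$ and large $n$. The lower bounds for $z>0$ rely on \cite{VW26}.}\label{tab}
\end{table}

\begin{cor}\label{cor:main}
Over every field, $\bR(\ang{n,\fl{\sqrt n},n})\le(2+o(1))n^2$. More generally, write $m(n)=\sqrt n\cdot e^{f(n)\sqrt{\ln n}}$.
\begin{enumerate}
\item If $f(n)\to-\infty$, then $\bR(\ang{n,m,n})=(1+o(1))n^2$.
\item If $f$ is bounded above, then $\bR(\ang{n,m,n})=O(n^2)$.
\item If $f$ is not bounded above, then the lower bound of \cite{VW26} implies that $\bR(\ang{n,m,n})$ is not $O(n^2)$.
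\end{enumerate}
\end{cor}

Thus the value $\alpha=1/2$ is attained with constant overhead in border rank, and the threshold for constant overhead is determined to second order. The linear operations in our construction are also cheap.

\begin{theorem}\label{thm:circuit}
Under the assumptions of Theorem~\ref{thm:main}, over every field $\F$ there is a division-free circuit of size $O(n_1n_2L^3)$, with constants in $\F(\eps)$, that maps an $n_1\times m$ matrix $A$ and an $m\times n_2$ matrix $B$ to $AB+O(\eps)$. If $\F$ is $\mathbb R$ or $\mathbb C$, then for every $\delta>0$ there is a circuit over $\F$ of this size, independent of $\delta$, whose error is at most $\delta$ on all inputs with entries of absolute value at most $1$.
\end{theorem}

\paragraph{Scope.} None of our upper bounds uses \cite{Ope26b} or \cite{VW26}. Our degenerations have very high order in $\eps$, so removing $\eps$ by interpolation would destroy the gain. We leave open whether $\ang{n,\fl{\sqrt n},n}$ has exact rank $O(n^2)$.

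\section{Technical Overview}

\subsection{Overview of Previous Work}

\paragraph{Counting outputs.} Sch\"onhage \cite{Sch81} showed that $10$ multiplications suffice, in the limit, for a $3\times3$ outer product together with an independent inner product of length $4$. These two products have $10$ outputs, so no multiplication is wasted. In a tensor power of such an identity, most outputs belong to matrix products of nearly the same shape. This is the principle behind the bounds of \cite{Cop82,Lee26}.

\paragraph{Polynomial multiplication.} The proof in \cite{Ope26a} has two kinds of ingredients. The first packs several polynomial products that share a factor into fewer, slightly longer ones. The second \emph{separates} products that share a factor into independent ones, by consuming an auxiliary polynomial product. The proofs in \cite{Ope26a,Uzn26,ABZ26} combine these through Strassen's asymptotic spectrum. Pass \cite{Pas26} gave a constructive proof of $\omega\le9/4$, based on a packing of $k+2$ products into $k$. We use his packing (Lemma~\ref{lem:pack}) and a variant of the separation in the form given by \cite[Proposition 3.5]{ABZ26}.

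These arguments take large tensor powers and retain only the dominant summands. That is harmless for an exponent, but each such selection can lose an unbounded factor.

\subsection{Our Improvements}

We build a degeneration in which almost every multiplication yields an output. The number of outputs then defines a probability distribution on the matrix products obtained, and the problem is to understand their shapes under this distribution.

\paragraph{Nested separation.} We keep one auxiliary polynomial product for each leg of the tensor, with a short factor on that leg and a much longer second factor. A separation merely divides the coefficients of the short factor between two branches. Each branch can later divide its share again, so arbitrarily many separations are served by the same three auxiliary products.

\paragraph{A random walk.} A packing step leaves a small extra product whose output lies on a different leg. We keep all branches, and the position of the output leg then follows a Markov chain on $\{1,2,3\}$. The three matrix dimensions grow at rates determined by the current position. When the chain spends half of its time on leg $3$, the number of outputs is conserved, and the mean logarithmic growth rates are $a$, $b$ and $ab$. The fluctuations of the chain produce the Gaussian in Theorem~\ref{thm:main}.

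\paragraph{Reinvesting the copies.} One run of the walk yields a huge number of independent small products. As in Sch\"onhage's recursion \cite{Sch81}, we use equal products as the multiplications for another run. We do this $O(\log^2L)$ times, and each time we choose the transition probabilities so as to steer the outer dimensions towards $n_1$ and $n_2$.

\section{Preliminaries}

\subsection{Tensors and Degenerations}

A tensor is a trilinear form over a field $\F$. Its three sets of variables are its \emph{legs} $1,2,3$. We write $\ang r=\sum_{i=1}^rx_iy_iz_i$, and $k\odot T=\ang k\otimes T$ for the direct sum of $k$ copies of $T$. If $T$ and $T'$ have the same variables on leg $i$, then $T\oplus_iT'$ is their sum after the variables on the other two legs have been made disjoint.

We write $T\degen T'$ if there are matrices $A_1,A_2,A_3$ over $\F(\eps)$ with $(A_1\otimes A_2\otimes A_3)T=T'+O(\eps)$. This relation is compatible with $\oplus$ and $\otimes$. It is also transitive: to compose two degenerations, replace $\eps$ by a high power of $\eps$ in the first. The border rank $\bR(T)$ is the least $r$ with $\ang r\degen T$. See \cite[Chapter 15]{BCS97} for these facts.

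Suppose that the variables of $T$ are given integer weights so that every term has nonnegative total weight. Multiplying each variable by $\eps$ raised to its weight degenerates $T$ to the sum of its terms of weight zero.

\subsection{Matrix Multiplication Tensors}

Let $E_1(k)=x\sum_{h=1}^ky_hz_h$, and define $E_2(k)$ and $E_3(k)$ likewise, with the single variable on leg $2$ and leg $3$. For a triple $x$ of positive integers, the \emph{block of shape $x$} is
\[ \M(x)=E_1(x_1)\otimes E_2(x_2)\otimes E_3(x_3). \]
After exchanging legs $1$ and $2$, this is $\ang{x_1,x_3,x_2}$. Its \emph{area} is $x_1x_2$, the number of its outputs. Shapes multiply coordinatewise under $\otimes$. Our target is $\M(n_1,n_2,m)$.

We will use Sch\"onhage's identity \cite{Sch81}, which holds over every field:
\begin{equation}\label{eq:sch}
\ang{10}\degen\M(3,3,1)\oplus\M(1,1,4).
\end{equation}

\subsection{Polynomial Multiplication Tensors}

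Let $P(p,q)=\sum_{0\le u<p}\sum_{0\le v<q}x_uy_vz_{u+v}$. For distinct legs $i,j$, let $P^{i,j}(p,q)$ be this tensor with $x$ on leg $i$, $y$ on leg $j$, and the output $z$ on the remaining leg. Then $P^{i,j}(p,q)=P^{j,i}(q,p)$ and $P^{i,j}(1,q)=E_i(q)$. We may decrease $p$ or $q$ by zeroing out variables, and we do so without comment.

\begin{lemma}\label{lem:basic}
For all positive integer parameters, with $P=P^{i,j}$:
\begin{enumerate}
\item[(a)] $\ang{p+q}\degen P(p,q)$.
\item[(b)] $P(p,q)\otimes E_i(k)\degen P(p,kq)$ and $P(p,k(p+q))\degen P(p,q)\otimes E_i(k)$.
\item[(c)] $P(p+p',q+q')\degen P(p,q)\oplus P(p',q')$.
\item[(d)] $(T\oplus_iT')\otimes P(p+p',q)\degen\bigl(T\otimes P(p,q)\bigr)\oplus\bigl(T'\otimes P(p',q)\bigr)$.
\end{enumerate}
\end{lemma}

Parts (a)--(c) are standard, and (d) is the variant of separation mentioned above.

\begin{proof}
(a) Evaluate and interpolate at the distinct points $1,\eps,\eps^2,\dots$ of $\F(\eps)$.

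(b) The tensor $P(p,q)\otimes E_i(k)$ multiplies one polynomial by $k$ others. For the first statement, cut a polynomial of length $kq$ into $k$ pieces and add up the shifted products. For the second, concatenate the $k$ polynomials with offsets $p+q$, so that their products do not overlap.

(c) Give $x_u$, $y_v$ and $z_w$ the weights $|2u-2p+1|$, $|2v-2q+1|$ and $-|2w-2p-2q+2|$. When $w=u+v$, their sum is nonnegative, and it vanishes exactly when the odd numbers $2u-2p+1$ and $2v-2q+1$ have the same sign. The two signs give the two summands, on disjoint sets of variables.

(d) Each variable of the left side carries an index $u$, $v$ or $w$ from $P$. Those not on leg $i$ also carry a sign $\sigma$, equal to $-1$ for $T$ and $+1$ for $T'$. Use the weights $|2u-2p+1|$, $2\sigma v$ and $-\sigma(2w-2p+1)$. A term has total weight $|2u-2p+1|-\sigma(2u-2p+1)\ge0$. The terms of weight zero are those of $T$ with $u<p$ and those of $T'$ with $u\ge p$.
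\end{proof}

The next lemma is \cite[Theorem 3.1]{Pas26}, with the length $c$ left as a free parameter. We repeat its proof, which works over any field.

\begin{lemma}[Packing]\label{lem:pack}
Let $\{i,j,o\}=\{1,2,3\}$, and let $p,q,c,k,d$ be positive integers with $kd\ge p+q+c-1$. Then
\[ P^{i,j}(p,q+d)\otimes E_i(k)\degen\bigl(P^{i,j}(p,q)\otimes E_i(k+1)\bigr)\oplus_iP^{i,o}(p,c). \]
\end{lemma}

\begin{proof}
We are given polynomials in $\xi$: one polynomial $x$ of length $p$ on leg $i$, and polynomials $y_0,\dots,y_k$ of length $q$ and $w$ of length $p+c-1$ on leg $j$. Write $w=\sum_{h=1}^k\xi^{(h-1)d}w_h$ with each $w_h$ of length $d$. The left side computes
\[ W_h=x\cdot\bigl(y_{h-1}-\xi^dy_h+\eps\xi^qw_h\bigr),\qquad h=1,\dots,k. \]
Form the telescoping sum
\[ \sum_{h=1}^k\xi^{(h-1)d}W_h=xy_0-\xi^{kd}xy_k+\eps\xi^qxw. \]
Its lowest $p+q-1$ coefficients give $xy_0+O(\eps)$. The relations $\xi^dxy_h=xy_{h-1}-W_h+O(\eps)$ then give all $xy_h+O(\eps)$. The next $c$ coefficients of the sum lie in degrees below $kd$. Divided by $\eps$, they are the coefficients of $xw$ in degrees $p-1,\dots,p+c-2$. After reversing the order of these outputs and of the coefficients of $w$, that map is the tensor $P^{i,o}(p,c)$.
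\end{proof}

\section{Algorithm Outline}

The stages of the construction communicate through the following notion.

\begin{definition}
A \emph{random shape} $X$ is a random variable whose value is either a shape or a failure symbol $\bot$. A direct sum of blocks \emph{carries $X$ at scale $R$} if, for every shape $x$, its blocks of shape $x$ have total area at least $R\cdot\Pr[X=x]$.
\end{definition}

All degenerations are deterministic; probability serves only to count areas. Starting from $\ang R$, where $R$ is a constant multiple of $n_1n_2$, we proceed as follows.
\begin{enumerate}
\item \textbf{Reserve.} A small power of \eqref{eq:sch} supplies a reserve of inner dimension.
\item \textbf{Phases.} In each phase we group the blocks by shape and apply the \emph{walk stage} of Section~\ref{sec:walk} to each group. The blocks grow, while their total area hardly changes.
\item \textbf{Tiling.} We keep the blocks whose inner dimension has reached $m$, and cover the $n_1\times n_2$ output with them.
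\end{enumerate}
Section~\ref{sec:global}, the \emph{global stage}, analyzes this procedure. From now on, implied constants may depend on $\eta$ and $z$, and all logarithms are natural unless a base is shown.

\section{Walk Stage}\label{sec:walk}

Let $K$ be a large integer, let $a,b\ge\eta/2$ with $a+b=1$, and put
\[ (\ell_1,\ell_2,\ell_3)=(b/2,\;a/2,\;1/2). \]
For $t>0$ with $N=tK$ an integer, the \emph{walk} $\pi=(o_0,\dots,o_N)$ is the following Markov chain on $\{1,2,3\}$. It starts at $o_0=3$. In each step it is \emph{refreshed} with probability $1/K$, meaning that the new position is drawn from $\ell$; otherwise it stays. So its transition probabilities are
\[ \Pr[o\to o']=(1-1/K)\,\mathbf 1[o'=o]+\ell_{o'}/K. \]
Let $t_o=|\{0\le h<N:o_h=o\}|/K$. Define $\gamma_o(o)=0$, and $\gamma_i(o)=2\ell_j$ when $\{i,j,o\}=\{1,2,3\}$. The \emph{gains} $g_i=\sum_o\gamma_i(o)t_o$ are
\begin{equation}\label{eq:gains}
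g_1=t_2+at_3,\qquad g_2=t_1+bt_3,\qquad g_3=at_1+bt_2.
\end{equation}
Using $a+b=1$, we get two identities that hold on every path:
\begin{equation}\label{eq:ident}
g_1+g_2=t,\qquad g_3-b^2g_1-a^2g_2=ab\,(t_1+t_2-t_3).
\end{equation}

\begin{prop}\label{prop:walk}
Let $K$ be sufficiently large in terms of $\eta$, and let $\ln K\le t\le\sqrt K$ with $tK$ an integer. There are an integer $r\le K^{25t}$ and a random shape $X$, defined jointly with the walk, such that $\ang r\otimes E_3(K^5)$ degenerates to a direct sum of blocks carrying $X$ at scale $r$. Moreover:
\begin{enumerate}
\item $\Pr[X=\bot]=O(\ln^{-4}K)$, and every shape taken by $X$ has probability at least $K^{-5}$.
\item Whenever $X\ne\bot$, we have $|t_o-\ell_ot|\le\sqrt t\ln^2K$ for all $o$, and $\ln X_i=g_i+O(\ln K)$ for all $i$.
\end{enumerate}
\end{prop}

We prove the proposition in the next four subsections.

\subsection{One Step}

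For $\{i,j,o\}=\{1,2,3\}$ and real $s$, let $C_o(s)=P^{i,j}(\fl{\ell_is},\fl{\ell_js})$. For real vectors $\mu,\rho$ of length three, define
\[ \T(o,s,\mu,\rho)=C_o(s)\otimes\bigotimes_{i=1}^3P^{i,i+1}\bigl(\fl{\mu_i},\fl{\rho_i\mu_i}\bigr), \]
with leg numbers taken modulo $3$. We call $C_o(s)$ the \emph{core} and the other factors the \emph{separators}. Any $\rho_i$ may be decreased by zeroing out.

\begin{lemma}\label{lem:step}
There is a constant $C$ with the following property. Let $s\ge K^3$, and let $\mu_i\ge K^2$ and $\rho_i\ge K^3$ for all $i$. Put $s'=(1-1/K)s$. Then
\[ \T(o,s,\mu,\rho)\degen\bigoplus_{o'=1}^3\T(o',s',\mu^{o'},\rho^{o'}), \]
where $\mu^{o'}_i\le\mu_i$, \ $\prod_i\mu^{o'}_i=\Pr[o\to o']\prod_i\mu_i$, and
\[ \rho^{o'}_i=\rho_i\exp\Bigl(\frac{\gamma_i(o)}K-\frac C{K^2}-\frac CK\,\mathbf 1[o'\ne o]\Bigr). \]
\end{lemma}

\begin{proof}
Let $i,j$ be the legs other than $o$. We first describe a half-step that shortens the factor of the core on leg $j$. It applies to a core $P^{i,j}(p,\fl{\ell_js})$ with $p\le\ell_is$, uses only the $i$-th separator, and has a parameter $\theta=\ell_j/K+O(K^{-2})$. Set
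\[ k=\lceil K/\ell_j\rceil+1,\qquad q=\fl{\ell_js'},\qquad d=\fl{\ell_js}-q,\qquad c=\fl{\ell_os'}. \]
Since $s\ge K^3$, we have $kd\ge(K/\ell_j+1)(\ell_js/K-1)\ge s\ge p+q+c$. Next set
\[ V=\bigl\lfloor\fl{\rho_i\mu_i}/k\bigr\rfloor-\fl{\mu_i}=\frac{\rho_i\mu_i}k\bigl(1-O(K^{-2})\bigr), \]
where the estimate uses $\rho_i\ge K^3$. Now perform four degenerations.
\begin{enumerate}
\item By Lemma~\ref{lem:basic}(b), turn the separator into $P^{i,i+1}(\fl{\mu_i},V)\otimes E_i(k)$.
\item Apply Lemma~\ref{lem:pack} to the core and $E_i(k)$.
\item Separate the two summands by Lemma~\ref{lem:basic}(d), using $\fl{(1-\theta)\mu_i}+\fl{\theta\mu_i}\le\fl{\mu_i}$.
\item In the first summand, absorb $E_i(k+1)$ into the separator by Lemma~\ref{lem:basic}(b).
\end{enumerate}
The result is
\[ \Bigl(P^{i,j}(p,q)\otimes P^{i,i+1}\bigl(\fl{(1-\theta)\mu_i},(k+1)V\bigr)\Bigr)\oplus\Bigl(P^{i,o}(p,c)\otimes P^{i,i+1}\bigl(\fl{\theta\mu_i},V\bigr)\Bigr). \]
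Note that $1/k=\ell_j/K+O(K^{-2})$. In the first summand, $\mu_i$ has been multiplied by $1-\theta$, and $\rho_i$ by
\[ \frac{1+1/k}{1-\theta}\bigl(1-O(K^{-2})\bigr)=\exp\bigl(2\ell_j/K+O(K^{-2})\bigr). \]
In the second, $\mu_i$ has been multiplied by $\theta$, and $\rho_i$ by $(1-O(K^{-2}))/(k\theta)=1+O(1/K)$.

Apply this half-step with $p=\fl{\ell_is}$ and $\theta=\ell_j/K$. The core of the second summand restricts to $C_j(s')$. To the first summand, apply the half-step with $i$ and $j$ exchanged and with $\theta=(\ell_i/K)/(1-\ell_j/K)$. This gives the cores $C_o(s')$ and $C_i(s')$. In the summands with cores $C_j(s')$, $C_i(s')$ and $C_o(s')$, the product $\mu_1\mu_2\mu_3$ has been multiplied by $\ell_j/K$, $\ell_i/K$ and $1-(\ell_i+\ell_j)/K$, respectively. These are the transition probabilities. Finally, for $C$ large enough, all ratios $\rho$ are at least the stated values, and we decrease them to those values.
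\end{proof}

\subsection{Starting the Walk}

Put $\mu_0=K^{\lceil8t\rceil}$ and $s_0=K^4(1-1/K)^{-N}$. We start from the tensor $\T$ with $o=3$, $s=s_0$, and $\mu_i=\mu_0$, $\rho_i=K^4$ for all $i$.

By Lemma~\ref{lem:basic}(a), the core is a degeneration of $\ang{\lceil s_0/2\rceil}$, and each of the first two separators is a degeneration of $\ang{(K^4+1)\mu_0}$. The third separator has its \emph{short} factor on leg $3$, and we create it differently so as not to waste multiplications. By Lemma~\ref{lem:basic}(a) and (b),
\[ \ang{(1+1/K)\mu_0}\otimes E_3(K^5)\degen P^{3,1}(\mu_0,\mu_0/K)\otimes E_3(K^5)\degen P^{3,1}(\mu_0,K^4\mu_0). \]
So the starting tensor is a degeneration of $\ang r\otimes E_3(K^5)$, where
\begin{equation}\label{eq:r}
r=\lceil s_0/2\rceil\,(K^4+1)^2(1+1/K)\,\mu_0^3=\bigl(1+O(K^{-1/2})\bigr)\cdot\tfrac12K^{12}e^t\mu_0^3.
\end{equation}
Here we used $t/K\le K^{-1/2}$. Since $t\ge\ln K$, we have $r\le K^{25t}$ for large $K$.

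Apply Lemma~\ref{lem:step} to every summand, $N$ times over. The summands are indexed by initial segments of the walk. We discard a summand as soon as its segment has changed position more than $6t$ times.

We check that the lemma always applies. A retained segment has probability at least $(\eta/4K)^{6t}(1-1/K)^N\ge K^{-7t}$. Each $\mu_i$ has only decreased, and their product has been multiplied by this probability, so $\mu_i\ge\mu_0K^{-7t}\ge K^2$. Also $\rho_i\ge K^4e^{-7Ct/K}\ge K^3$ and $s\ge K^4$.

At the end, each retained path $\pi$ has a summand $\T(o_N,K^4,\mu,\rho)$ with
\begin{equation}\label{eq:end}
\mu_1\mu_2\mu_3=\Pr[\pi]\,\mu_0^3,\qquad\rho_i\ge K^4\exp(g_i-7Ct/K).
\end{equation}

\subsection{Extracting Blocks}

Let $x_i=\fl{K^4\exp(g_i-7Ct/K)}$. Repeated use of Lemma~\ref{lem:basic}(c) degenerates the $i$-th separator to $\fl{\mu_i}\odot E_i(x_i)$. For the core there are three cases.
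\begin{itemize}
\item If $o_N=3$, Lemma~\ref{lem:basic}(c) gives $E_1(\fl{\ell_2K^4}-1)\oplus E_2(\fl{\ell_1K^4}-1)$.
\item If $o_N=1$, keeping one coefficient on leg $2$ gives $E_2(\fl{K^4/2})$.
\item If $o_N=2$, keeping one coefficient on leg $1$ gives $E_1(\fl{K^4/2})$.
\end{itemize}
In each case the core yields blocks of total area $K^4/2-O(1)$. By \eqref{eq:end}, the first identity in \eqref{eq:ident}, and \eqref{eq:r}, the blocks obtained from $\pi$ have total area
\begin{equation}\label{eq:area}
\bigl(1-O(K^{-1/2})\bigr)\cdot\Pr[\pi]\,\mu_0^3\cdot K^8e^{g_1+g_2}\cdot\tfrac12K^4\;\ge\;\bigl(1-O(K^{-1/2})\bigr)\Pr[\pi]\,r.
\end{equation}
The logarithm of the $i$-th dimension of each such block is $g_i+O(\ln K)$. Its shape is determined by $(t_1,t_2,t_3)$ and one of four factors coming from the core. Hence at most $4(N+1)^2\le K^4$ shapes occur in all.

\subsection{Summary}

Call a path \emph{typical} if it is retained and $|t_o-\ell_ot|\le\sqrt t\ln^2K$ for all $o$. The number of refreshes is binomial with mean $t$, so by the Chernoff bound it exceeds $6t$ with probability at most $2^{-6t}\le K^{-4}$. The covariance of $\mathbf 1[o_h=o]$ and $\mathbf 1[o_{h'}=o]$ is at most $(1-1/K)^{|h-h'|}$, so $t_o$ has variance at most $2t$. Its mean is within $1$ of $\ell_ot$. By Chebyshev's inequality, the walk is typical with probability $1-O(\ln^{-4}K)$.

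For a typical $\pi$, let $A_\pi(x)$ be the area of its blocks of shape $x$, and let $A_\pi=\sum_xA_\pi(x)$. Conditioned on $\pi$, set $X=x$ with probability $A_\pi(x)/\max\{A_\pi,\Pr[\pi]r\}$, and set $X=\bot$ with the remaining probability, which is $O(K^{-1/2})$ by \eqref{eq:area}. On other paths set $X=\bot$. Then $r\Pr[X=x]\le\sum_\pi A_\pi(x)$, so our direct sum carries $X$ at scale $r$.

Finally, replace every shape of probability below $K^{-5}$ by $\bot$. This adds at most $1/K$ to the failure probability and completes the proof of Proposition~\ref{prop:walk}.

\section{Global Stage}\label{sec:global}

We now prove Theorem~\ref{thm:main}. Let $n_1,n_2,L,a,b,m$ be as in its statement. Fix a constant $\Lambda>1/Q(z)$, and let $R=\lceil\Lambda n_1n_2\rceil$. It suffices to show that $\ang R\degen\M(n_1,n_2,m)$ for large $L$.

Put $K=\lceil L\rceil^2$ and $u_0=L$, and define the durations of the phases by
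\[ \tau_j=\frac1K\Bigl\lfloor\frac{Ku_{j-1}}{30\ln K}\Bigr\rfloor,\qquad u_j=u_{j-1}-\tau_j. \]
Let $J$ be the first index with $u_J\le L^{1/3}$. Then $J=O(\ln^2L)$ and $u_J\ge L^{1/3}/2$. For $1\le j\le J$ we have $\ln K\le\tau_j\le\sqrt K$ and $\tau_j\le u_j$.

\subsection{Steering the Shapes}

We first define random shapes $X^{(0)},\dots,X^{(J)}$, and afterwards show that they are carried by degenerations of $\ang R$.

Let $w=100J\lceil\log_4K\rceil=O(\ln^3L)$, and let $I$ be binomial with $w$ trials and success probability $1/10$. If $I\ge w/20$, set $X^{(0)}=(3^{w-I},3^{w-I},1)$. Otherwise, which happens with probability $o(1)$, set $X^{(0)}=\bot$.

When $X^{(j)}\ne\bot$, record how far its outer dimensions are from the target:
\[ y_i^{(j)}=\ln\bigl(n_i/X_i^{(j)}\bigr)\quad(i=1,2),\qquad S_j=y_1^{(j)}+y_2^{(j)},\qquad a_j=y_1^{(j)}/S_j,\qquad b_j=1-a_j. \]
In phase $j\ge1$, run a new walk with parameters $a_{j-1},b_{j-1}$ and duration $\tau_j$. Let $X$ be the random shape of Proposition~\ref{prop:walk}, and let $X^{(j)}$ be the coordinatewise product of $X^{(j-1)}$ and $X$. If either is $\bot$, so is $X^{(j)}$. Write $\sigma_j$ for the value of $t_1+t_2-t_3$ on this walk.

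\begin{claim}\label{cl:steer}
Whenever $X^{(j)}\ne\bot$, we have $S_j=u_j+O(\ln^3L)$ and $a_j=a+O(L^{-1/7})$. In particular, Proposition~\ref{prop:walk} applies in every phase. Whenever $X^{(J)}\ne\bot$,
\[ \ln X_3^{(J)}=abL+ab\sum_{j=1}^J\sigma_j+o(\sqrt L). \]
\end{claim}

\begin{proof}
We argue by induction on $j$. Initially $y_i^{(0)}=\ln n_i-O(w)$, so the first two estimates hold for $j=0$. Consider phase $j$, and abbreviate $\bar a=a_{j-1}$ and $\bar b=b_{j-1}$. By Proposition~\ref{prop:walk} and \eqref{eq:ident},
\[ S_j=S_{j-1}-\tau_j+O(\ln L). \]
These errors add up to $O(\ln^3L)$, which proves the first estimate and shows $S_j\ge u_j/2$. Next let $e=y_1^{(j)}-\bar aS_j$. Since $y_1^{(j-1)}=\bar aS_{j-1}$, equation \eqref{eq:gains} gives
\[ e=\bar a\ln X_2-\bar b\ln X_1=\bar at_1-\bar bt_2+O(\ln L)=O(\sqrt{\tau_j}\ln^2L), \]
where the last step uses $\bar a\ell_1=\bar b\ell_2$. Thus $a_j-a_{j-1}=e/S_j=O(L^{-1/6}\ln^2L)$. Summing over the phases proves the second estimate.

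For the last assertion, consider the potential
\[ \Phi_j=\ln X_3^{(j)}+y_1^{(j)}y_2^{(j)}/S_j. \]
Substituting $y_1^{(j)}=\bar aS_j+e$ and $y_2^{(j)}=\bar bS_j-e$ gives the identity
\[ y_1^{(j)}y_2^{(j)}/S_j=\bar b^2y_1^{(j)}+\bar a^2y_2^{(j)}-e^2/S_j. \]
The same identity holds at $j-1$ with $e$ replaced by $0$. Subtracting and using \eqref{eq:ident},
\[ \Phi_j-\Phi_{j-1}=\ln X_3-\bar b^2\ln X_1-\bar a^2\ln X_2-e^2/S_j=\bar a\bar b\,\sigma_j+O(\ln^4L). \]
We have $|\sigma_j|=|\tau_j-2t_3|=O(\sqrt L\ln^2L)$ and $\bar a\bar b=ab+O(L^{-1/7})$. So replacing $\bar a\bar b$ by $ab$ in all $J$ phases changes the sum by $o(\sqrt L)$. Finally, $\Phi_0=abL+O(\ln^3L)$ and $\Phi_J=\ln X_3^{(J)}+O(L^{1/3})$.
\end{proof}

By Proposition~\ref{prop:walk}, $\Pr[X^{(J)}=\bot]=o(1)+O(J\ln^{-4}L)=o(1)$. Also, every shape taken by $X^{(j)}$ has probability at least
\begin{equation}\label{eq:minprob}
10^{-w}K^{-5j}=e^{-O(\ln^3L)}.
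\end{equation}

\subsection{Reinvesting the Copies}

\begin{claim}\label{cl:carry}
For $0\le j\le J$, there is a direct sum $D_j$ of blocks that carries $X^{(j)}$ at scale $(1-1/K)^{j+1}R$ and satisfies $\ang R\degen D_j\otimes E_3(K^{5(J-j)})$.
\end{claim}

\begin{proof}
The $w$-th power of \eqref{eq:sch} is
\[ \ang{10^w}\degen\bigoplus_{i=0}^w\binom wi\odot\M(3^{w-i},3^{w-i},4^i), \]
and the $i$-th group has area $10^w\Pr[I=i]$. Keep the groups with $i\ge w/20$, and restrict their inner dimension to $K^{5J}\le4^{w/20}$. Taking $\fl{R/10^w}\ge(1-1/K)R/10^w$ copies proves the claim for $j=0$.

Suppose it holds for $j-1$. Let $x$ be a shape taken by $X^{(j-1)}$, and let $c_x$ be the number of blocks of that shape in $D_{j-1}$. Each has area $x_1x_2=e^{L-S_{j-1}}$. Since $R\ge e^L$, Claim~\ref{cl:steer} and \eqref{eq:minprob} give
\[ c_x\ge\exp\bigl(u_{j-1}-O(\ln^3L)\bigr). \]
Let $r$ and $D$ be the integer and the direct sum that Proposition~\ref{prop:walk} provides for phase $j$ when $X^{(j-1)}=x$. Then $r\le K^{25\tau_j}\le e^{5u_{j-1}/6}$. As $u_{j-1}>L^{1/3}$, it follows that $c_x\ge Kr$. Take one factor $E_3(K^5)$ from the reserve and apply
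\[ \bigl(c_x\odot\M(x)\bigr)\otimes E_3(K^5)\degen\fl{c_x/r}\odot\bigl(\M(x)\otimes D\bigr). \]
For each shape $x'$, this produces blocks of shape $(x_1x_1',x_2x_2',x_3x_3')$ with total area at least
\[ (1-1/K)\,c_xx_1x_2\cdot\Pr[X=x'\mid X^{(j-1)}=x]. \]
By induction, $c_xx_1x_2\ge(1-1/K)^jR\Pr[X^{(j-1)}=x]$. Summing over $x$ completes the step.
\end{proof}

\subsection{The Gaussian Limit}

To sample a refresh, first toss a fair coin to decide whether the new position is $3$. If it is not, choose between $1$ and $2$ using the parameters of the phase. The number $\sigma_j$ depends only on the refresh times and the coins, whose distribution does not depend on these parameters. We sample them in advance for all phases, so that $\sigma_j$ is defined even after a failure.

\begin{claim}\label{cl:clt}
As $L\to\infty$, the variable $(2L)^{-1/2}\sum_{j=1}^J\sigma_j$ converges in distribution to a standard Gaussian.
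\end{claim}

\begin{proof}
Concatenate the phases, which have $\tau K$ steps in total, where $\tau=L-u_J\sim L$. Give a step the sign $-1$ if the walk begins it at $3$, and $+1$ otherwise. Then $\sum_j\sigma_j$ is the sum of the signs divided by $K$.

Consider a second sign sequence that starts from a fair coin, uses the same refreshes and coins, and is not reset when a phase begins. The two sequences differ only between the beginning of a phase and the next refresh. So their sums, divided by $K$, differ by at most $2J=o(\sqrt L)$ in expected absolute value.

The second sequence consists of runs with independent geometric lengths $H_i$ of mean $K$ and independent fair signs $\xi_i$. The variables $\xi_iH_i/K$ have mean $0$, variance $2-1/K$ and bounded third absolute moment. Let $Z_k$ be the sum of the first $k$ of them. By the Berry--Esseen theorem, $Z_{\fl\tau}/\sqrt{2L}$ tends to a standard Gaussian.

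The number $\nu$ of completed runs is binomial with mean $\tau$, so $|\nu-\tau|\le\tau^{2/3}$ with probability $1-o(1)$. By Kolmogorov's maximal inequality, $|Z_\nu-Z_{\fl\tau}|\le\tau^{2/5}$ with probability $1-o(1)$. The unfinished run contributes at most $1$ in expected absolute value. The claim follows.
\end{proof}

\subsection{Tiling the Output}

Call a shape $x$ taken by $X^{(J)}$ \emph{good} if $x_3\ge m$. Recall that $\ln m\le abL+ab\,z\sqrt{2L}$. By Claims~\ref{cl:steer} and~\ref{cl:clt}, $X^{(J)}$ is good with probability at least $Q(z)-o(1)$. Let $c_x$ now denote the number of blocks of shape $x$ in $D_J$. Claim~\ref{cl:carry} gives
\[ \sum_{x\text{ good}}c_xx_1x_2\ge\bigl(Q(z)-o(1)\bigr)R. \]
By \eqref{eq:minprob} there are at most $e^{O(\ln^3L)}$ good shapes. By Claim~\ref{cl:steer}, each satisfies $x_i\le n_ie^{-\Omega(L^{1/3})}$ for $i=1,2$.

Restrict the inner dimension of every good block to $m$. Any $\lceil n_2/x_2\rceil$ blocks of shape $x$ together compute a strip $\M(x_1,n_2,m)$ of the target product. The widths of all the strips obtained in this way add up to at least
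\[ \sum_{x\text{ good}}x_1\Bigl(\frac{c_x}{n_2/x_2+1}-1\Bigr)\ge\bigl(Q(z)-o(1)\bigr)\frac R{n_2}-o(n_1)\ge\bigl(\Lambda Q(z)-o(1)\bigr)n_1. \]
This is at least $n_1$ for large $L$. Therefore $\ang R\degen\M(n_1,n_2,m)$, and Theorem~\ref{thm:main} is proved.

\section{Circuit Size and Optimality}

\subsection{Counting the Linear Operations}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
A degeneration from $\ang R$ gives an algorithm in three parts: apply linear maps to the two inputs, perform $R$ multiplications, and apply a linear map to the products. We bound the cost of the three linear maps constructed in Section~\ref{sec:global}.

The construction is a sequence of layers. In each layer, every direct summand is left alone, is discarded, or undergoes one elementary degeneration tensored with an identity. Every intermediate tensor is formed from unit tensors and tensors $P^{i,j}$ by $\otimes$, $\oplus$ and $\oplus_i$. Hence it is concise, meaning that its slices along each leg are linearly independent. Degeneration cannot increase the rank of a flattening, so each leg of each intermediate tensor has at most $R$ variables.

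The matrices in Lemma~\ref{lem:basic}(b)--(d), Lemma~\ref{lem:pack}, identity \eqref{eq:sch} and the tiling can be applied with a number of operations linear in their numbers of rows and columns. In Lemma~\ref{lem:pack}, this is because the telescoping sum and the recurrence touch each coefficient a bounded number of times. Repeated uses of Lemma~\ref{lem:basic}(c) only select and rescale variables, so we merge them into one layer. By the transposition principle \cite[Chapter 13]{BCS97}, the same bounds hold for the transposed matrices. Each such layer therefore costs $O(R)$, and there are $O(w+J+K\sum_j\tau_j)=O(L^3)$ of them.

The remaining $O(J)$ layers use Lemma~\ref{lem:basic}(a). Evaluation and interpolation at $k$ fixed points have linear circuits of size $O(k\log^2k\log\log k)$ over any field \cite[Chapters 8 and 10]{GG13}. These layers cost $O(JRL^2\ln L)=O(RL^3)$ in total. Replacing $\eps$ by powers of $\eps$ in order to compose the layers changes only the constants in the circuit. Since $R=O(n_1n_2)$, the first statement follows.

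Over $\mathbb R$ or $\mathbb C$, the outputs are bilinear forms whose coefficients converge to those of $AB$ as $\eps\to0$. Substitute a sufficiently small nonzero value of $\eps$ that is not a pole of any constant in the circuit.
\end{proof}

\subsection{The Matching Threshold}

This subsection is the only place where we use the following result. Its upper bound is due to \cite{Uzn26,ABZ26}, and its lower bound is \cite[Theorem 1]{VW26}, which builds on \cite{Ope26b}.

\begin{theorem}[\cite{Uzn26,ABZ26,VW26}]\label{thm:exponent}
Over every field, if $a,b\ge c>0$ and $c(a+b)>ab$, then
\[ \omega(a,c,b)=\frac{(ab+bc+ca)^2}{4abc}. \]
\end{theorem}

\begin{prop}\label{prop:lower}
In the setting of Theorem~\ref{thm:main} with $z>0$, Theorem~\ref{thm:exponent} implies
\[ \bR(\ang{n_1,m,n_2})\ge\bigl(e^{z^2/2}-o(1)\bigr)\,n_1n_2. \]
\end{prop}

\begin{proof}
Let $c=(\ln m)/L$. Then $c-ab=ab\,(z+o(1))\sqrt{2/L}$, so $ab<c<\min\{a,b\}$ for large $L$. The asymptotic rank of $\ang{n_1,m,n_2}$ is $\exp(L\,\omega(a,c,b))$, and asymptotic rank is at most border rank \cite[Chapter 15]{BCS97}. Since $a+b=1$, Theorem~\ref{thm:exponent} gives
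\[ L\,\omega(a,c,b)=L\,\frac{(ab+c)^2}{4abc}=L+L\,\frac{(c-ab)^2}{4abc}=L+\frac{z^2}2+o(1).\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $n_1=n_2=n$. The bound $(2+o(1))n^2$ is the case $z=0$ of Theorem~\ref{thm:main}. Border rank is nondecreasing in $m$ and is at least $n^2$. So item 1 follows by applying Theorem~\ref{thm:main} for each fixed $z$ and letting $z\to-\infty$, and item 2 follows by taking $z\ge2\sup f$. For item 3, given any $z>0$, there are infinitely many $n$ with $f(n)\ge z/2$. Along these, Proposition~\ref{prop:lower} gives $\bR(\ang{n,m,n})\ge(e^{z^2/2}-o(1))n^2$, and $z$ is arbitrary.
\end{proof}

\begin{thebibliography}{ADV+25}

\bibitem[ABZ26]{ABZ26} A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[ADV+25]{ADVXXZ25} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In \emph{Proc. SODA}, pages 2005--2039, 2025.

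\bibitem[BCRL79]{BCRL79} D. Bini, M. Capovani, F. Romani, and G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Inform. Process. Lett.}, 8(5):234--235, 1979.

\bibitem[BCS97]{BCS97} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[BD76]{BD76} R. W. Brockett and D. P. Dobkin. On the number of multiplications required for matrix multiplication. \emph{SIAM J. Comput.}, 5(4):624--628, 1976.

\bibitem[Cop82]{Cop82} D. Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 11(3):467--471, 1982.

\bibitem[DEK+26]{DEK26} E. Dupont, M. Eisenberger, B. Kozlovskii, A. Mehrabian, F. J. R. Ruiz, A. See, R. Zhou, J. Alman, V. Vassilevska Williams, and M. Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

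\bibitem[GG13]{GG13} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem[Lee26]{Lee26} K. Lee. Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.

\bibitem[Ope26a]{Ope26a} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2, 2026.

\bibitem[Ope26b]{Ope26b} OpenAI. The matrix multiplication exponent is nine fourths. Preprint, November 24, 2026.

\bibitem[Pas26]{Pas26} R. Pass. Matrix multiplication from polynomial packings: a constructive proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

\bibitem[Sch81]{Sch81} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10(3):434--455, 1981.

\bibitem[Uzn26]{Uzn26} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem[VW26]{VW26} V. Vassilevska Williams. The exponents for rectangular matrix multiplication are also tight. Preprint, 2026. \url{https://people.csail.mit.edu/virgi/rectangularmultopt.pdf}.

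\bibitem[VXXZ24]{VXXZ24} V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In \emph{Proc. SODA}, pages 3792--3835, 2024.

\end{thebibliography}

\end{document}
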